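\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Uniform-in-Time $L^1$ Approximation of the Gaussian Heat Flow via Shared
Gaussian Mixtures: A Phase Transition near $d^2$ Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures with fixed components and time-varying weights are an
interpretable model for evolving distributions. \'Alvarez-L\'opez and Matabuena
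proved that this model is universal in $L^1$, uniformly in time. We study how
many components it needs. For the heat flow $\cN(0,(1+t)\Id)$ on $\R^d$,
$0\le t\le1$, and any error $\eps$ below an absolute constant, the answer is
$\min\{\sqrt{d/\eps},\,d^2\}$ up to powers of $\log(d/\eps)$. The lower bound
allows arbitrary means, covariances and weight trajectories. The upper bound
holds for all well-conditioned Gaussian curves with uniformly analytic
parameters. Thus linear interpolation in time is optimal for the heat flow,
within a constant factor, up to order $d^2/\log d$ components, whereas order
$d^2\log^2 d$ components reach any fixed inverse power of $d$. For anisotropic
heat flows with diffusivities $i^{-a}$, $a>1/2$, we find the exact
dimension-free exponent of $1/\eps$. It is positive, although
$O(\log(1/\eps))$ components suffice when the weights may be negative.
\end{abstract}

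\section{Introduction}

Describing a distribution that changes over time by a few interpretable
coordinates is a recurring need in statistics. \'Alvarez-L\'opez and Matabuena
\cite{AM} meet it with a dictionary of $K$ Gaussians shared by all times. Only
the mixture weights move, driven by a Neural ODE, so each component keeps its
meaning throughout a study. Their Proposition~1 shows that such mixtures
approximate any tight, translation-equicontinuous family of densities in $L^1$,
uniformly in time.

Universality leaves open the price of sharing. The proof in \cite{AM} uses a
grid, whose size is exponential in the dimension, and bounds for approximating
one density say little about a moving one. The simulation benchmark of
\cite{AM} illustrates the point. At each time it is exactly a mixture of three
Gaussians, but their means drift and their common variance grows like $1+t$. All
of its approximation error comes from keeping the components fixed.

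We determine this error in high dimension and find two regimes. While $K$ is
below roughly $d^2$, no dictionary does essentially better than $K$ equally
spaced snapshots of the target. Slightly above $d^2$, a different kind of
dictionary becomes affordable, and the error falls from about $d^{-3}$ to below
every fixed power of $1/d$.

\subsection*{Notation and Problem Definition}

Let $f=(f_t)_{t\in[0,1]}$ be a curve of probability densities on $\R^d$. A
\emph{dictionary} is a list of Gaussian densities $g_s=\cN(m_s,\Sigma_s)$,
$s=1,\dots,K$, with arbitrary $m_s\in\R^d$ and $\Sigma_s\succ0$. We write
$K_f(\eps)$ for the smallest size of a dictionary that admits weights
$\alpha(t)$ in the probability simplex $\Delta^{K-1}$ with
\begin{equation}\label{eq:approx}
 \Bigl\|f_t-\sum_{s=1}^K\alpha_s(t)\,g_s\Bigr\|_1\le\eps
\end{equation}
for all $t\in[0,1]$. The best error with $K$ components is
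$E_f(K)=\inf\{\eps:K_f(\eps)\le K\}$.

Throughout, $0<\eps\le\eps_0$, where $\eps_0\le1/3$ is an absolute constant, and
\[
 L=\log(1/\eps)\ge1 .
\]
The letters $c,C$ and the symbol $O(\cdot)$ involve only absolute constants,
unless a subscript shows a dependence. The Euclidean norm is $|\cdot|$ and the
orthogonal projection onto a subspace $W$ is $\Pi_W$. The Frobenius and nuclear
norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Dots denote time derivatives.

\subsection*{Contributions}
\begin{enumerate}[leftmargin=*]
\item We prove that the heat flow $\cN(0,(1+t)\Id)$ needs at least
$c\min\{\sqrt{d/\eps},\,d^2/\log(2d)\}$ shared Gaussians, whatever their
parameters (Theorem~\ref{thm:lower}).

\item We prove that $C_B\min\{\sqrt{d/\eps},\,d^2L^4\}$ shared Gaussians suffice
for every Gaussian curve whose analyticity and conditioning are controlled by a
constant $B$ (Theorem~\ref{thm:upper}). The heat flow is therefore a hardest
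such curve, up to logarithms. Both bounds carry over to the benchmark of
\cite{AM} (Corollary~\ref{cor:benchmark}).

\item We give dimension-free bounds for $\cN(0,\Id+t\Lambda)$ with
$0\preceq\Lambda\preceq\Id$ (Theorem~\ref{thm:spectral}). They match up to
logarithms when $\Lambda$ has eigenvalues $i^{-a}$, $a>1/2$, and
$d\ge\eps^{-1/3}$ (Corollary~\ref{cor:power}).

\item We show that, for these flows, the cost comes from requiring nonnegative
weights and Gaussian components together. If either requirement is dropped,
$C(1+\|\Lambda\|_F)L^3$ components suffice (Proposition~\ref{prop:compare}).
\end{enumerate}

\section{Related Work and Preliminaries}

\paragraph{Shared dictionaries.}
The closest results are the universality theorem of \cite{AM}, its version in
\cite{AM2}, and the extension to Hilbert spaces by L\'opez-Montero,
\'Alvarez-L\'opez and Matabuena \cite{LAM}. These are density statements. For a
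single distribution, \cite{LAM} also gives the rate $2/\sqrt K$ in Maximum Mean
Discrepancy (MMD), which does not control the $L^1$ error. We know of no earlier
matching bounds for $K_f(\eps)$ in growing dimension.

\paragraph{Approximation of a single density.}
Ma, Wu and Yang \cite{MWY} determine how many components are needed to
approximate univariate Gaussian location mixtures with compactly supported or
light-tailed mixing laws. Nguyen, Nguyen, Westerhout and Guo \cite{NNWG} give
approximation rates for finite location--scale mixtures. Lower bounds of this
static kind cannot apply to the heat flow, since each of its time slices is one
Gaussian.

\paragraph{Positivity.}
Korovkin's saturation theorem \cite{Kor} says that positive linear polynomial
operators cannot converge faster than second order. Its proof tests against a
nonnegative function that vanishes quadratically at the target point, and
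Lemma~\ref{lem:test} follows that idea. Our test function can have negative
expectation under a component with nonzero mean, and this is why saturation
eventually ends. Fast \emph{linear} approximation of holomorphic families, as in
Proposition~\ref{prop:compare}(a), is standard; see \cite{CD}. Exponential
advantages of negative weights are known for probabilistic circuits \cite{Loc}.

\paragraph{Ingredients of the construction.}
Mixtures of Gaussians that are narrowed in a single direction were used for
statistical query lower bounds by Diakonikolas, Kane and Stewart \cite{DKS}.
Discretizing a Gaussian convolution on a grid, with a Fourier bound on the
error, is classical; compare \cite[Section~6]{MV}. Using values and derivatives
at Chebyshev nodes to keep the weights on the values positive goes back to
Fej\'er \cite{Fej}.

\paragraph{Standard tools.}
A polynomial $Y$ of degree at most two in a Gaussian vector satisfies
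$\E Y^4\le81(\E Y^2)^2$ by hypercontractivity \cite[Chapter~5]{Jan}. The
Paley--Zygmund inequality then gives
\begin{equation}\label{eq:PZ}
 \mathbb P\bigl(Y^2\ge\tfrac14\E Y^2\bigr)\ge\tfrac1{144}.
\end{equation}
Among balls of a given radius, the one centered at the mean has the largest
Gaussian measure \cite{And}. On an interval of length $\ell$, a polynomial $p$
of degree $n$ satisfies Markov's inequality $\max|p'|\le2n^2\ell^{-1}\max|p|$.
On such an interval, Lagrange interpolation of $F$ at $N$ nodes has error at
most $\ell^N\max\|F^{(N)}\|/N!$, and linear interpolation at the endpoints has
error at most $\ell^2\max\|\ddot F\|/8$. These two bounds hold for $L^1$-valued
$F$ by duality.

\section{Mathematical models}

We consider two classes of targets. A \emph{heat flow} is a curve
$f_t=\cN(0,\Id+t\Lambda)$ with $0\preceq\Lambda\preceq\Id$. It is the
\emph{standard} heat flow when $\Lambda=\Id$.

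For $B\ge1$, a curve $f_t=\cN(m(t),\Sigma(t))$ on $\R^d$ is
\emph{$B$-analytic} if $\Sigma(t)\succeq B^{-1}\Id$ on $[0,1]$, and if $m$ and
$\Sigma$ extend holomorphically to
$\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<1/B\}$ with
\[
 |m(z)|\le B\sqrt d,\qquad \|\Sigma(z)\|_{\mathrm{op}}\le B .
\]
All coordinates of the mean may move at once, and the eigenvectors of the
covariance may rotate. Every heat flow is $3$-analytic.

\paragraph{Why does the error saturate?}
Informally, mixing centered Gaussians whose variances differ by $h$ adds about
$d^2h^2$ to the variance of $|X|^2$, which is itself of order $d$. This is
visible in $L^1$ at level $dh^2$, and $h\approx1/K$ gives $d/K^2$.

\paragraph{Why $d^2$?}
The excess variance can be cancelled by narrower components with nonzero means.
Their means must span most of $\R^d$, because otherwise we can project them
away. This takes about $d$ components. Such a group cancels only a bounded or
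logarithmic amount of variance, so it serves a time window of length about
$1/d$. The main difficulty in the lower bound is to exclude that one group
serves many windows by looking different on different subspaces.

\subsection{Theory}

All proofs are collected in Section~\ref{sec:proofs}. We start with the lower
bound.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$, $0<\lambda\le1$, $0<\eps\le\eps_0$ and
$f_t=\cN(0,(1+\lambda t)\Id)$. Suppose that a dictionary of size $K$ satisfies
\eqref{eq:approx} for all $t$ in a set $\mathcal T\subset[0,1]$ of Lebesgue
measure at least $1/2$. Then
\[
 K\ \ge\ c\,\min\Bigl\{\lambda\sqrt{\frac d\eps},\ \
 d+\frac{\lambda d^2}{\log(2d)}\Bigr\}.
\]
\end{theorem}

For $\lambda=1$, the next result shows that this can be improved by logarithmic
factors at most, even by passing to another $B$-analytic curve.

\begin{theorem}[Upper bound]\label{thm:upper}
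For every $B$-analytic Gaussian curve $f$ on $\R^d$ and $0<\eps\le\eps_0$,
\[
 K_f(\eps)\ \le\ C_B\min\Bigl\{\sqrt{\frac d\eps},\ \
 d^2L^2\Bigl(1+\frac{L}{\log(2d)}\Bigr)^2\Bigr\}.
\]
\end{theorem}

For an anisotropic flow, the fast and slow directions call for different
constructions. A product dictionary would multiply their costs. We show that
the costs can be added.

\begin{theorem}[Dimension-free bounds]\label{thm:spectral}
Let $f_t=\cN(0,\Id+t\Lambda)$, where $\Lambda$ has eigenvalues
$1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $0<\eps\le\eps_0$. For every
$k\in\{1,\dots,d\}$,
\begin{align*}
 K_f(\eps)&\ \ge\ c\min\Bigl\{\lambda_k\sqrt{\frac k\eps},\ \
 k+\frac{\lambda_kk^2}{\log(2k)}\Bigr\},\\
 K_f(\eps)&\ \le\ CL^4\,k\Bigl(1+\sum_{i\le k}\lambda_i\Bigr)
 +CL\Bigl(\frac1\eps\sum_{i>k}\lambda_i^2\Bigr)^{1/2}.
\end{align*}
\end{theorem}

Last, we compare the model with two relaxations, and with the restricted
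dictionaries used in \cite[Proposition~1]{AM}.

\begin{proposition}[Comparison with other dictionaries]\label{prop:compare}
Let $f$ be a heat flow, $0<\eps\le\eps_0$ and $M=1+\|\Lambda\|_F$. Require
\eqref{eq:approx} for all $t\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If the weights may be negative, $CML$ Gaussians suffice.
\item If the weights lie in the simplex but the $g_s$ may be arbitrary
probability densities, $CML^3$ components suffice.
\item If $\Lambda=\Id$, the weights lie in the simplex, and the $g_s$ are
Gaussians with a common covariance $\sigma^2\Id$, then $K\ge ce^{cd}$.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope of the guarantees]
Theorem~\ref{thm:lower} assumes no regularity of $\alpha(t)$. It therefore
applies to every Neural ODE, fitting procedure and sample size. Since
$\mathcal T$ need only have measure $1/2$, it also applies, with other
constants, to the time-averaged $L^1$ error. In the upper bounds the weights may
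be taken polynomial in $t$, at the price of doubling $\eps$. Indeed, the
Bernstein polynomials of $\alpha$ stay in the simplex, and those of an
$L^1$-continuous curve converge to it uniformly. All results concern the $L^1$
norm, and we claim no lower bound in MMD.
\end{remark}

\section{The simulation benchmark}

With $\mathbf 1=(1,\dots,1)\in\R^d$, the benchmark of \cite[Section~4]{AM} is
\begin{equation}\label{eq:bench}
 f_t=\frac13\sum_{j=1}^3\cN\bigl(\mu_j(t)\mathbf 1,(1+t)\Id\bigr),\qquad
 \mu(t)=(-2+20t,\ 16t,\ 5+6t).
\end{equation}

\begin{corollary}[Phase transition]\label{cor:benchmark}
Let $d\ge2$, and let $f$ be the standard heat flow or the curve
\eqref{eq:bench}.
\begin{enumerate}
\item \emph{Saturated regime:} if $K\le cd^2/\log d$, then
\[
 c\min\{1,d/K^2\}\le E_f(K)\le C\min\{1,d/K^2\}.
\]
\item \emph{Fast regime:} for every $p\ge1$, if $K\ge C_p\,d^2\log^2d$, then
$E_f(K)\le d^{-p}$. For all $K\ge Cd^2$,
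\[
 E_f(K)\le\exp\bigl(-c\,(K/d^2)^{1/4}\bigr).
\]
\end{enumerate}
\end{corollary}

Take $K=\lceil d^{\,b}\rceil$ and let $d\to\infty$. The error stays bounded away
from zero for $b\le1/2$. It has order $d^{1-2b}$ for $1/2<b<2$, and it is
stretched-exponentially small for $b>2$. We have not tracked the constants, so
we draw no numerical conclusion about the experiments of \cite{AM} at $d=10$.

\section{Case study: decaying spectra}

For functional data it is natural to let $d$ be arbitrarily large and to let
the rate of change decay along the coordinates.

\begin{corollary}[Power-law spectra]\label{cor:power}
Let $f$ be a heat flow with $\lambda_i=i^{-a}$ and $a>1/2$. If
$0<\eps\le\eps_0$ and $d\ge\eps^{-1/3}$, then
\[
 c_aL^{-1}\eps^{-\chi(a)}\le K_f(\eps)\le C_aL^5\eps^{-\chi(a)},\qquad
 \chi(a)=\begin{cases}(2-a)/3,&1/2<a\le1,\\ 1/(2a+1),&a\ge1.\end{cases}
\]
\end{corollary}

The formula changes at $a=1$, where the eigenvalues become summable. For all
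these spectra $\|\Lambda\|_F$ is bounded uniformly in $d$, so
Proposition~\ref{prop:compare}(a) achieves the same accuracy with
$O_a(\log(1/\eps))$ signed terms. Requiring the weights to be proportions thus
increases the size of the model exponentially.

\section{Discussion}

For $B$-analytic Gaussian curves, the exponentially large dictionaries behind
universality can be replaced by dictionaries of nearly quadratic size in the
dimension. At high accuracy the exponent $2$ cannot be lowered, already for the
standard heat flow.

Three questions remain: (i) where the transition lies between $d^2/\log d$ and
$d^2\log^2d$; (ii) which power of $\log(1/\eps)$ is correct in the fast regime;
and (iii) what the order of $K_f(\eps)$ is for an arbitrary spectrum, where we
do not claim that the bounds of Theorem~\ref{thm:spectral} match.

\section{Proofs}\label{sec:proofs}

\subsection{The lower bound}

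\begin{lemma}[Test function]\label{lem:test}
There is an absolute constant $n_0$ such that, for each $n\ge n_0$, some
$\psi:\R^n\to[-3,3]$ has mean zero under $\cN(0,\Id)$ and satisfies
\[
 n\,\E\psi(X)\ \ge\ c\min\{D^2,n\}-4|\mu|^2,\qquad D=\E|X|^2-n,
\]
for every Gaussian vector $X\sim\cN(\mu,\Sigma)$.
\end{lemma}

\begin{proof}
We use small absolute constants $0<\eta\le\delta$. The constant $\delta$ is
fixed first, in Case~3, and $\eta$ afterwards, in Case~2. Let $n\ge\eta^{-2}$
and $\theta_0=\eta/\sqrt n\le\eta^2$. Define
\[
 \psi_\theta(x)=\operatorname{Re}\Bigl[(1-\ii\theta)
 \bigl(1-(1-\ii\theta)^{n/2}e^{\ii\theta|x|^2/2}\bigr)\Bigr],\qquad
 \psi=\frac1{\theta_0}\int_0^{\theta_0}\psi_\theta\dd\theta .
\]
Each $\psi_\theta$ has mean zero under $\cN(0,\Id)$, by the formula for the
characteristic function of $\chi^2_n$. For $0\le\theta\le\theta_0$ we have
$(1-\ii\theta)^{n/2}e^{\ii\theta n/2}=e^{O(n\theta^2)}=1+O(\eta^2)$. Hence,
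uniformly in $x$,
\begin{equation}\label{eq:sinc}
 \psi(x)=1-\frac{\sin y}{y}+O(\eta^2),\qquad y=\frac{\theta_0(|x|^2-n)}2 .
\end{equation}
In particular $|\psi|\le3$ for small $\eta$. Put $S^2=\E(|X|^2-n)^2$.

\emph{Case 1: $|\mu|^2>n$.} Then $n\E\psi(X)\ge-3n\ge n-4|\mu|^2$.

\emph{Case 2: $\theta_0S>\delta$.} By \eqref{eq:PZ}, $|y|\ge\delta/4$ with
probability at least $1/144$. Since $1-(\sin y)/y\ge c\min\{y^2,1\}$,
\eqref{eq:sinc} gives $\E\psi(X)\ge c\delta^2-O(\eta^2)$. This exceeds a
positive absolute constant once $\eta/\delta$ is small.

\emph{Case 3: $\theta_0S\le\delta$ and $|\mu|^2\le n$.} By rotation invariance,
assume $\Sigma=\operatorname{diag}(1+b_j)$ with $b_j>-1$. Then
\[
 S^2=D^2+2\sum_j(1+b_j)^2+4\sum_j(1+b_j)\mu_j^2 .
\]
Fix $0\le\theta\le\theta_0$. Using $b_j^2\le2(1+b_j)^2+2$ and
$|b_j|\le(1+b_j)+1$, we get
\[
 H\coloneqq\theta^2\Bigl(D^2+\sum_jb_j^2+\sum_j|b_j|\mu_j^2\Bigr)
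 \le\theta^2(S^2+3n)\le4\delta^2 .
\]
Let $\zeta=\ii\theta/(1-\ii\theta)$. Then
$1-\ii\theta(1+b_j)=(1-\ii\theta)(1-\zeta b_j)$, $|\zeta b_j|\le2\delta$ and
$\zeta^2=-\theta^2(1+O(\delta))$. Gaussian integration gives
\[
 (1-\ii\theta)^{n/2}\,\E e^{\ii\theta|X|^2/2}
 =\prod_j(1-\zeta b_j)^{-1/2}\exp\frac{\zeta\mu_j^2}{2(1-\zeta b_j)}
 =e^{u+v},
\]
where $u=\zeta D/2$ and
\begin{align*}
 v&=\sum_j\Bigl(-\frac{\log(1-\zeta b_j)+\zeta b_j}2
 +\frac{\zeta^2b_j\mu_j^2}{2(1-\zeta b_j)}\Bigr)\\
 &=-\theta^2\sum_j\Bigl(\frac{b_j^2}4+\frac{b_j\mu_j^2}2\Bigr)+O(\delta H).
\end{align*}
As $u=O(\sqrt H)$ and $v=O(H)$, we have $e^{u+v}=1+u+u^2/2+v+O(\delta H)$. The
term $(1-\ii\theta)u=\ii\theta D/2$ is purely imaginary, so it does not
contribute to $\E\psi_\theta(X)$. Therefore
\begin{align*}
 \E\psi_\theta(X)
 &=\theta^2\Bigl(\frac{D^2}8+\sum_j\frac{b_j^2}4
 +\sum_j\frac{b_j\mu_j^2}2\Bigr)+O(\delta H)\\
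 &\ge\Bigl(\frac18-O(\delta)\Bigr)H-\theta^2|\mu|^2,
\end{align*}
where we used $b_j\ge|b_j|-2$. Fix $\delta$ so that the last bracket is at least
$1/16$. Averaging over $\theta$ gives
$n\E\psi(X)\ge\frac{\eta^2}3\bigl(D^2/16-|\mu|^2\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By decreasing $c$, we may assume $d\ge\max\{2n_0,8\}$ and $K\le d^2$. Put
$v_t=1+\lambda t\in[1,2]$ and $k=\lfloor d/4\rfloor$. For a subspace $W$, let
\[
 q_s(W)=\frac1{\dim W}\int|\Pi_Wx|^2g_s(x)\dd x .
\]

\medskip\noindent\textbf{Step 1: Testing on a subspace.}
Suppose that $w\in\Delta^{K-1}$, $\|f_t-\sum_sw_sg_s\|_1\le9\eps$ and
$n=\dim W\ge d/2$. Identify $W$ with $\R^n$. The function
$\psi(\Pi_Wx/\sqrt{v_t})$ has mean zero under $f_t$, so its mean under the
mixture is at most $27\eps$. Apply Lemma~\ref{lem:test} to each component, with
$D=n(q_s(W)-v_t)/v_t$ and $|\mu|\le|\Pi_Wm_s|$. We obtain
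\begin{equation}\label{eq:key}
 \sum_sw_s\min\bigl\{d^2(q_s(W)-v_t)^2,\ d\bigr\}
 \le A\Bigl(\eps d+\sum_sw_s|\Pi_Wm_s|^2\Bigr)
\end{equation}
for an absolute constant $A\ge1$. We set $\eps_0=1/(3A)$.

\medskip\noindent\textbf{Step 2: Small dictionaries.}
If $K\le k$, let $W$ be the orthogonal complement of all the means. Since
$A\eps<1$, \eqref{eq:key} shows that each $v_t$ with $t\in\mathcal T$ lies
within $\sqrt{A\eps/d}$ of some $q_s(W)$. Hence
$2K\sqrt{A\eps/d}\ge\lambda/2$. In all cases, then,
\[
 K\ge c\min\{\lambda\sqrt{d/\eps},\ d\}.
\]
This proves the theorem when $\eps\ge1/d$. Because
$\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for $x,y,z\ge0$, it remains to show
for $\eps<1/d$ that
\begin{equation}\label{eq:goal}
 K\ge c\lambda\min\{\sqrt{d/\eps},\ d^2/\log(2d)\}.
\end{equation}
The right side is constant for $\eps\le d^{-3}$. We may therefore assume
$d^{-3}\le\eps<1/d$.

\medskip\noindent\textbf{Step 3: Removing distant means.}
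Let $R^2=20\log d$. Consider the union of the half-spaces
$\{x:\langle x,m_s\rangle\ge R|m_s|\}$ over all $s$ with $|m_s|>R$. It has mass
at least $1/2$ under each of these components, and mass at most
$Ke^{-R^2/4}\le d^{-3}\le\eps$ under $f_t$. So these components have total
weight at most $4\eps<1$ at each $t\in\mathcal T$. Delete them and renormalize
the weights. From now on $|m_s|\le R$ for all $s$, and the error on $\mathcal T$
is at most $9\eps$.

\medskip\noindent\textbf{Step 4: Assigning components to times.}
For $t\in\mathcal T$, let
\[
 T_t=\min_{\dim V=d-k}\ \sum_s\alpha_s(t)\,|\Pi_Vm_s|^2,
\]
and let $V_t$ be a minimizing subspace. Call a set $\mathcal S\subset\mathcal T$
\emph{$\tau$-separated} if $|v_t-v_{t'}|\ge\tau$ for all distinct
$t,t'\in\mathcal S$. Given such a set and $t\in\mathcal S$, define
\[
 I_t=\Bigl\{s:\ |q_s(V_t\cap V_{t'})-v_t|<\tfrac12|v_t-v_{t'}|
 \ \text{ for all }t'\in\mathcal S\setminus\{t\}\Bigr\}.
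\]
The times $t$ and $t'$ are compared on the same subspace $V_t\cap V_{t'}$. By
the triangle inequality, the sets $I_t$ are thus pairwise disjoint.

That subspace has dimension at least $d-2k\ge d/2$ and lies in $V_t$. So
\eqref{eq:key} applies to it with $w=\alpha(t)$, and the right side is at most
$A(\eps d+T_t)$. A first-moment bound for each $t'$ and a union bound give
\begin{align}
 \sum_{s\notin I_t}\alpha_s(t)
 &\le A(\eps d+T_t)\sum_{t'\in\mathcal S\setminus\{t\}}
 \Bigl(\frac4{d^2(v_t-v_{t'})^2}+\frac1d\Bigr)\notag\\
 &\le A(\eps d+T_t)\Bigl(\frac{14}{d^2\tau^2}+\frac1{d\tau}\Bigr).
 \label{eq:lost}
\end{align}
Here we used $8\sum_{j\ge1}j^{-2}<14$ and $|\mathcal S|-1\le1/\tau$.

\medskip\noindent\textbf{Step 5: Counting.}
One of the sets $\{t\in\mathcal T:T_t\le\eps d\}$ and
$\{t\in\mathcal T:T_t>\eps d\}$ has outer measure at least $1/4$. Let
$\mathcal S$ be a maximal $\tau$-separated subset of it, with $\tau$ chosen
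below. The intervals of radius $\tau/\lambda$ around the points of $\mathcal S$
cover that set, so $|\mathcal S|\ge\lambda/(8\tau)$.

For the first set, take $\tau=8A\sqrt{\eps/d}$. The bound \eqref{eq:lost} is at
most $\frac7{16A}+\frac14\sqrt{\eps d}<1$. Every $I_t$ is therefore nonempty,
and $K\ge|\mathcal S|\ge c\lambda\sqrt{d/\eps}$.

For the second set, take $\tau=32AR^2/d$. Then $d\tau\ge1$, and
\eqref{eq:lost} gives
\[
 \sum_{s\notin I_t}\alpha_s(t)|m_s|^2
 \le R^2\cdot2AT_t\cdot\frac{15}{d\tau}<T_t .
\]
If $|I_t|\le k$, some subspace $V$ of dimension $d-k$ is orthogonal to all $m_s$
with $s\in I_t$. It satisfies $\sum_s\alpha_s(t)|\Pi_Vm_s|^2<T_t$, contradicting
the definition of $T_t$. Hence $|I_t|>d/4$ for every $t\in\mathcal S$, and
$K\ge d|\mathcal S|/4\ge c\lambda d^2/\log d$. In both cases \eqref{eq:goal}
holds.
\end{proof}

\subsection{The upper bounds}

It suffices to construct approximations with error $C\eps$, since replacing
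$\eps$ by $\eps/C$ changes only the constants in our bounds. In the next three
lemmas, $Q_t=\cN(m(t),\Sigma(t))$ is a smooth Gaussian curve on $\R^k$.

\begin{lemma}[Time derivatives]\label{lem:deriv}
Fix $t$. Suppose that $m$ and $\Sigma$ extend holomorphically to a neighborhood
of the disc $|z-t|\le r$, and that on this disc
\[
 \bigl|\Sigma(t)^{-1/2}(m(z)-m(t))\bigr|\le1,\qquad
 \bigl\|\Sigma(t)^{-1/2}\Sigma(z)\Sigma(t)^{-1/2}-\Id\bigr\|_F\le\tfrac14 .
\]
Then
\begin{equation}\label{eq:cauchy}
 \|\partial_t^jQ_t\|_1\le C\,j!\,r^{-j}\qquad\text{for all }j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
After an affine change of variables, $m(t)=0$ and $\Sigma(t)=\Id$. For each $x$,
the Gaussian formula defines a holomorphic function $z\mapsto Q_z(x)$ on the
disc. Write $\Sigma(z)^{-1}=U+\ii V$ with $U,V$ real symmetric, and let
$b=\operatorname{Im}m(z)$. Then $\|U-\Id\|_F\le1/3$, $\|V\|_F\le1/3$ and
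$|b|\le1$. Completing the square gives
\[
 \int|Q_z(x)|\dd x=\det\bigl(\Id+(U^{-1/2}VU^{-1/2})^2\bigr)^{1/4}
 \exp\Bigl(\tfrac12b^\top(U+VU^{-1}V)b\Bigr).
\]
The determinant is at most $\exp\|U^{-1/2}VU^{-1/2}\|_F^2$, so the integral is
at most $C$. Cauchy's formula and Fubini's theorem give \eqref{eq:cauchy}.
\end{proof}

The next lemma realizes a short step along the tangent, in either direction,
with nonnegative weights.

\begin{lemma}[Tangent steps]\label{lem:tangent}
Suppose that, at time $t$,
\begin{equation}\label{eq:speed}
 |\Sigma^{-1/2}\dot m|+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_*\le\nu,
\end{equation}
where $\nu>0$, and let $\gamma=1/(16L\nu)$. Then each of the functions
$Q_t\pm\gamma\dot Q_t$ is within $C\eps$ in $L^1$ of a convex combination of at
most $5(k+1)L$ Gaussians.
\end{lemma}

\begin{proof}
\emph{One dimension.} Let $\varphi$ be the standard normal density, let $h(z)$
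be $z$ or $z^2-1$, and let $|\kappa|\le1/(16L)$. We claim that
$(1+\kappa h)\varphi$ is within $C\eps$ of a convex combination of at most $5L$
Gaussians.

Put $\omega(y)=\pi^{-1/2}e^{-y^2}$. Differentiating $\varphi=\omega*\omega$
gives $(1+\kappa h)\varphi=(p\omega)*\omega$, where $p(y)$ is $1+2\kappa y$ or
$1+\kappa(4y^2-2)$, respectively. The integrand of this convolution is
\[
 p(y)\,\omega(y)\,\omega(z-y)=\varphi(z)\,p(y)\,\cN(y\mid z/2,1/4).
\]
Its Fourier transform in $y$, at frequency $\xi$, has modulus at most
$C\varphi(z)(1+z^2+\xi^2)e^{-\xi^2/8}$. Apply Poisson summation on the grid
$y_j=j/\sqrt L$, and integrate the error over $z$. This gives
\begin{multline*}
 \Bigl\|(1+\kappa h)\varphi-\frac1{\sqrt L}\sum_{j\in\mathbb Z}
 p(y_j)\,\omega(y_j)\,\omega(\cdot-y_j)\Bigr\|_1\\
 \le C\sum_{l\ge1}l^2L\,e^{-\pi^2l^2L/2}\le C\eps .
\end{multline*}
The coefficients with $|j|>2L$ have total absolute value at most
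$Ce^{-L}L^{-1/2}\sum_je^{-y_j^2/4}\le C\eps$. The other coefficients number at
most $5L$. They are nonnegative, because $p\ge0$ on $[-2\sqrt L,2\sqrt L]$.
Their sum is $1+O(\eps)$, since $(1+\kappa h)\varphi$ integrates to one.
Normalizing them proves the claim.

\emph{General dimension.} Choose affine coordinates $z$ in which $Q_t$ is
standard normal and $\dot\Sigma$ is diagonal. Then
\begin{equation}\label{eq:score}
 \frac{\dot Q_t}{Q_t}=\langle a,z\rangle
 +\frac12\sum_{i=1}^k\beta_i(z_i^2-1),
\end{equation}
where $\nu'=|a|+\frac12\sum_i|\beta_i|$ is the left side of \eqref{eq:speed}.
The case $\nu'=0$ is trivial. Otherwise $1\pm\gamma\dot Q_t/Q_t$ is a convex
combination, with weights $|a|/\nu'$ and $|\beta_i|/(2\nu')$, of at most $k+1$
functions $1+\kappa h(\langle e,z\rangle)$. Here $e$ is a unit vector and
$|\kappa|=\gamma\nu'\le1/(16L)$. For each of them, apply the claim along $e$ and
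keep the standard normal factor on $e^\perp$.
\end{proof}

\begin{lemma}[Local model]\label{lem:local}
Let $N\ge1$ be an integer and $\gamma=1/(16L\nu)$. Suppose that
\eqref{eq:cauchy} and \eqref{eq:speed} hold on an interval $J$ of length
$\ell\le\gamma/(4N)$. Then there are Gaussian mixtures $G_1,\dots,G_{2N}$, each
with at most $5(k+1)L$ components, and polynomials $a_1,\dots,a_{2N}$ with sum
one, such that on $J$
\begin{gather}
 a_j\ge\frac1{4N},\qquad|\dot a_j|\le\frac1{N\ell},\qquad
 |\ddot a_j|\le\frac N{\ell^2},\label{eq:weights}\\
 \Bigl\|Q_t-\sum_ja_j(t)G_j\Bigr\|_1\le C\eps+C(2\ell/r)^{N+1}.\label{eq:local}
\end{gather}
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_N$ be the Chebyshev nodes of $J$, and let $e_1,\dots,e_N$ be
their Lagrange basis. After rescaling $J$ to $[-1,1]$, we have
$e_j=\frac1N\bigl(1+2\sum_{l=1}^{N-1}\mathsf T_l(u_j)\mathsf T_l\bigr)$ in terms
of the Chebyshev polynomials $\mathsf T_l$. So $|e_j|\le2$ on $J$, and
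$|\dot e_j|\le4N^2/\ell$ by Markov's inequality. Put
\[
 \kappa_j(t)=\sum_{i=1}^N\int_{u_i}^te_j(u)\dd u,\qquad
 a_j^\pm(t)=\frac1{2N}\Bigl(1\pm\frac{\kappa_j(t)}\gamma\Bigr).
\]
Then $|\kappa_j|\le2N\ell\le\gamma/2$ and $\dot a_j^\pm=\pm e_j/(2\gamma)$. The
$2N$ polynomials $a_j^\pm$ thus sum to one and satisfy \eqref{eq:weights}.

Averaging $Q_t=Q_{u_i}+\int_{u_i}^t\dot Q_u\dd u$ over $i$ gives the identity
\[
 Q_t-\sum_{j,\pm}a_j^\pm(t)\bigl(Q_{u_j}\pm\gamma\dot Q_{u_j}\bigr)
 =\frac1N\sum_i\int_{u_i}^t
 \Bigl(\dot Q_u-\sum_je_j(u)\dot Q_{u_j}\Bigr)\dd u .
\]
By \eqref{eq:cauchy} and the Lagrange remainder bound, the right side has norm
at most $C(N+1)(\ell/r)^{N+1}\le C(2\ell/r)^{N+1}$. Finally, replace each
$Q_{u_j}\pm\gamma\dot Q_{u_j}$ by the mixture from Lemma~\ref{lem:tangent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $Q=f$. By Cauchy's estimates for $m$ and $\Sigma$, Lemma~\ref{lem:deriv}
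applies with $r=c_B/\sqrt d$, and \eqref{eq:speed} holds with $\nu=C_Bd$. In
particular $\|\ddot f_t\|_1\le C_Bd$. Linear interpolation between $K\ge2$
equally spaced snapshots of $f$ therefore has error at most $C_Bd/K^2$. This
gives the first bound.

For the second bound, let $N=\lceil2L/\log(2d)\rceil$. Split $[0,1]$ into at
most $C_BdLN$ intervals of length
$\ell\le\min\{\gamma/(4N),\ r/(2\sqrt{2d})\}$. Then
$(2\ell/r)^{N+1}\le(2d)^{-N/2}\le\eps$. On each interval,
Lemma~\ref{lem:local} gives error $C\eps$ with at most $10N(d+1)L$ Gaussians.
The union of these dictionaries has size at most $C_Bd^2L^2N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
We may assume $\Lambda=\operatorname{diag}(\lambda_i)$.

\medskip\noindent\textbf{Step 1: Lower bound.}
Suppose $\lambda_k>0$, since otherwise there is nothing to prove. With
independent standard normal variables $\xi_i$, consider the Markov kernel
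\[
 x\longmapsto\Bigl(\sqrt{\lambda_k/\lambda_i}\;x_i
 +\sqrt{1-\lambda_k/\lambda_i}\;\xi_i\Bigr)_{i\le k}.
\]
It contracts $L^1$ distances and maps nondegenerate Gaussians to nondegenerate
Gaussians. It sends $f_t$ to $\cN(0,(1+\lambda_kt)\Id)$ on $\R^k$. Now apply
Theorem~\ref{thm:lower}.

\medskip\noindent\textbf{Step 2: A coarse model.}
Write $f_t=Q_t\otimes F_t$, where $Q_t$ is the law of the first $k$ coordinates
and $F_t\equiv1$ if $k=d$. Put
\[
 \nu=1+\sum_{i\le k}\lambda_i,\qquad\rho^2=\sum_{i>k}\lambda_i^2,\qquad
 N=\lceil L\rceil .
\]
The curve $Q$ satisfies \eqref{eq:speed}, and it satisfies \eqref{eq:cauchy}
with $r=1/(4\nu)$. Split $[0,1]$ into at most $C\nu L^2$ equal intervals of
length $\ell\le\gamma/(4N)$, so that $2\ell/r\le1/8$. Fix one of them,
$J=[t_0,t_0+\ell]$. Lemma~\ref{lem:local} gives
$\tilde Q_t=\sum_ja_j(t)G_j$ with $\|Q_t-\tilde Q_t\|_1\le C\eps$ on $J$.

The curve $F_t$ is defined for $t\in[-\frac12,\frac32]$. Let
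$\beta_i=\lambda_i/(1+t\lambda_i)\le2\lambda_i$. In standardized coordinates
$z$,
\[
 \frac{\ddot F_t}{F_t}=\Bigl(\frac12\sum_{i>k}\beta_i(z_i^2-1)\Bigr)^2
 +\sum_{i>k}\beta_i^2\Bigl(\frac12-z_i^2\Bigr),
\]
so $\|\ddot F_t\|_1\le C\rho^2$. Let
$\tilde F_t=p_-(t)F_{t_0-\ell}+p_+(t)F_{t_0+2\ell}$ be the linear interpolant
of $F$ at the two indicated times. On $J$ we have
$p_\pm\in[\frac13,\frac23]$, $|\dot p_\pm|=1/(3\ell)$, and
$\|\partial_t^j(F_t-\tilde F_t)\|_1\le C\rho^2\ell^{2-j}$ for $j=0,1,2$. Set
\[
 S_t=\tilde Q_t\otimes\tilde F_t,\qquad H_t=\tilde Q_t\otimes(F_t-\tilde F_t).
\]
By \eqref{eq:weights} and the Leibniz rule, on $J$,
\begin{equation}\label{eq:H}
 \|f_t-S_t-H_t\|_1\le C\eps,\qquad\|H_t\|_1\le C\rho^2\ell^2,\qquad
 \|\ddot H_t\|_1\le CN^2\rho^2 .
\end{equation}
Moreover, $S_t$ is a convex combination of $4N$ fixed Gaussian mixtures. Each of
its coefficients $b=a_jp_\pm$ satisfies $b\ge1/(12N)$ and
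$|\ddot b|\le2N/\ell^2$.

\medskip\noindent\textbf{Step 3: Correction by snapshots.}
Let $\mathcal I$ denote piecewise linear interpolation on a uniform grid of $J$
with mesh $h$. Put $\eta=3N^2h^2/\ell^2$ and
\[
 \hat f_t=\frac{(\mathcal If)_t+(1+\eta)S_t-(\mathcal IS)_t}{1+\eta}.
\]
Each coefficient $b$ of $S$ satisfies
$|\mathcal Ib-b|\le Nh^2/(4\ell^2)\le\eta b$, so
$(1+\eta)b-\mathcal Ib\ge0$. Hence $\hat f_t$ is a convex combination of the
components of $S$ and the snapshots of $f$ at the grid points. Furthermore,
\[
 (1+\eta)(f-\hat f)=(1+\eta)(f-S)-\mathcal I(f-S).
\]
Together with \eqref{eq:H}, this gives
\[
 \|f_t-\hat f_t\|_1\le\eta\|H_t\|_1+\|H_t-(\mathcal IH)_t\|_1+C\eps
 \le CN^2h^2\rho^2+C\eps .
\]
A grid with at most $2+\ell N\rho/\sqrt\eps$ points makes this $C\eps$. Summing
over the intervals, the number of Gaussians used is at most
\[
 C\nu L^2\bigl(20N(k+1)L+2\bigr)+\frac{N\rho}{\sqrt\eps}
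 \le CL^4k\nu+\frac{CL\rho}{\sqrt\eps}.\qedhere
\]
\end{proof}

\subsection{Comparisons and consequences}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Lemma~\ref{lem:deriv} applies to $f$ with $r=1/(4M)$. Let $N=\lceil L\rceil$.

(a) Split $[0,1]$ into at most $CM$ intervals of length at most $r/3$. On each,
Lagrange interpolation at $N$ snapshots has error at most $C3^{-N}\le C\eps$.

(b) By \eqref{eq:score}, the score $Y=\dot f_t/f_t$ equals
$\frac12\sum_i\beta_i(z_i^2-1)$ with $\sum_i\beta_i^2\le M^2$. For a standard
normal $z$ and $|u|\le1/4$, we have $\E e^{u(z^2-1)}\le e^{2u^2}$. Hence
$\E e^{|Y|/(2M)}\le4$ under $f_t$. With $\gamma=1/(2ML)$, the negative part of
$f_t\pm\gamma\dot f_t$ has mass at most
\[
 \E(\gamma|Y|-1)_+\le\E e^{|Y|/(2M)-L}\le4\eps .
\]
So its normalized positive part is a probability density within $C\eps$ of it.
Repeat the proof of Lemma~\ref{lem:local} with this $\gamma$, using these
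densities in place of Lemma~\ref{lem:tangent}. Intervals of length
$\ell\le\gamma/(12N)$ have $2\ell/r\le1/3$, so the error is $C\eps$. We need at
most $CML^2$ intervals, with $2N$ densities for each.

(c) We may assume that $d$ is large. Suppose $\sigma^2\ge1.2$. The ball
$\{|x|^2\le1.1d\}$ has mass at least $0.9$ under $f_0$. By Anderson's
inequality it has mass at most $0.1$ under every component, which contradicts
\eqref{eq:approx}. So $\sigma^2<1.2$, and the union of the balls
$\{|x-m_s|^2\le1.5d\}$ has mass at least $0.9$ under every mixture of the
$g_s$. By Anderson's inequality and the Chernoff bound, its mass under $f_1$ is
at most $K\,\mathbb P(\chi^2_d\le0.75d)\le Ke^{-cd}$. Hence $Ke^{-cd}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:benchmark}]
The curve \eqref{eq:bench} is the average of three $20$-analytic Gaussian
curves. Taking the union of three dictionaries extends
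Theorem~\ref{thm:upper} to it. Its projection onto $\mathbf 1^\perp$ is the
standard heat flow in dimension $d-1$. Projections preserve Gaussians and
contract $L^1$ distances, so Theorem~\ref{thm:lower} extends to it as well.
For both curves, therefore,
\[
 c\min\Bigl\{\sqrt{\frac d\eps},\frac{d^2}{\log d}\Bigr\}\le K_f(\eps)\le
 C\min\Bigl\{\sqrt{\frac d\eps},\ d^2L^2\Bigl(1+\frac L{\log d}\Bigr)^2\Bigr\}.
\]
In the saturated regime, take $\eps=\min\{\eps_0,c'd/K^2\}$ with $c'$ small.
Then $K_f(\eps)>K$, so $E_f(K)\ge\eps$. The matching upper bound follows from
$K_f(\eps)\le C\sqrt{d/\eps}$ and $E_f(K)\le2$. In the fast regime, take
$\eps=\min\{\eps_0,d^{-p}\}$ for the first assertion, and invert
$K_f(\eps)\le Cd^2L^4$ for the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We apply Theorem~\ref{thm:spectral}, using
$\sum_{i>k}i^{-2a}\le C_ak^{1-2a}$. Both choices of $k$ below lie in
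$[1,\eps^{-1/3}]\subset[1,d]$.

For $a\le1$, take $k=\lfloor\eps^{-1/3}\rfloor$. Then
$1+\sum_{i\le k}i^{-a}\le C_aLk^{1-a}$. The quantities $k^{2-a}$ and
$k^{1/2-a}\eps^{-1/2}$ both have order $\eps^{-(2-a)/3}$, and
$\log(2k)\le CL$.

For $a>1$, take $k=\lfloor\eps^{-1/(2a+1)}\rfloor$. Then
$\sum_{i\le k}i^{-a}\le C_a$. The quantities $k$ and $k^{1/2-a}\eps^{-1/2}$ both
have order $\eps^{-1/(2a+1)}$, with constants depending on $a$.
\end{proof}

\end{document}
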